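\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\expect}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\lG}{\underline{\Gamma}}
\newcommand{\uG}{\overline{\Gamma}}

\title{Optimal and Maximin Power Control with Lookahead for General I.I.D.\ Energy Arrivals}
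\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An energy harvesting transmitter with battery capacity $B$ observes the next $w\ge1$ energy arrivals and maximizes the long-term average of a smooth, increasing, strongly concave reward on $[0,B]$, such as the rate of a Gaussian channel. Zibaeenejad, Yang, and Chen characterized the optimal policy for Bernoulli arrivals, each of which is either zero or a full battery. We extend their characterization to all i.i.d.\ arrivals whose variance $\sigma^2$, after clipping at $B$, is positive. An Euler equation has exactly one solution, and this solution is an optimal stationary policy. The policy and the maximum throughput are enclosed by monotone finite-horizon bounds, whose gaps decay geometrically at explicit rates that do not depend on $w$. The policy has a closed form outside a set of windows whose probability is exponentially small in $w$, and the throughput loss relative to offline control is $O(e^{-\sigma^2w/(4B^2)})$. We also prove that the solution for Bernoulli arrivals, taken on the whole state space, is maximin optimal over all arrival distributions with the same clipped mean.
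\end{abstract}

\section{Introduction}\label{sec:intro}

A transmitter that runs on harvested energy must decide in each time slot how much of its stored energy to spend. Spending quickly is inefficient because the rate is concave in the power, while spending slowly risks battery overflow. The best compromise depends on what the transmitter knows about future arrivals. The monograph \cite{YC25} surveys the subject.

In offline power control, all arrivals are known in advance. The optimal cumulative consumption is then a taut string between the constraints of energy causality and no overflow \cite{YU12,TY12}.

In online power control, only past and present arrivals are known. Shaviv and \"Ozg\"ur \cite{SO16} solved the Bernoulli case and showed that a fixed fraction policy is nearly optimal for all i.i.d.\ arrivals. The greedy policy is exactly optimal for small batteries \cite{WZJC21}. Yang and Chen \cite{YC20} found a policy that is maximin optimal over all distributions with a given mean.

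Zibaeenejad, Yang, and Chen \cite{ZYC22} connected the two models by letting the transmitter see the next $w$ arrivals. Their main theorem \cite[Th.~3]{ZYC22} concerns arrivals that equal either $0$ or the battery capacity $B$. It identifies the optimal policy as the unique solution of a recursion, and it approximates both the policy and the throughput from above and below. The proof rests on the renewal structure created by full recharges. For other distributions, \cite{ZYC22} gives a verification theorem, the existence of an optimal stationary policy when full recharges have positive probability, and a heuristic policy. It leaves the characterization beyond the Bernoulli case open. The recent work \cite{Wu26} designs approximate policies with one step of lookahead, and its review of the literature reports optimal lookahead policies only for Bernoulli arrivals.

This paper removes the Bernoulli assumption. For every window size $w\ge1$ and every arrival distribution on $[0,B]$ other than a point mass, Theorem~\ref{th:main} gives an equation whose unique solution is an optimal policy, together with two-sided approximations of that policy and of the throughput. It adds explicit geometric rates that are independent of $w$, and a closed form for the optimal action on all windows outside a set of probability exponentially small in $w$. Theorem~\ref{th:maximin} then extends the maximin theorem of \cite{YC20} to every $w\ge1$. It replaces the heuristic of \cite[Sec.~VI]{ZYC22} by a policy with the best possible worst-case throughput.

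Several of our tools have a history. Iteration of an Euler equation is standard in savings and storage problems \cite{Coleman90,DL92,MST20}, where discounting drives the convergence. Bounding an average reward by increments of finite-horizon values is due to Odoni \cite{Odoni69}. Monotonicity in partial-sum coordinates parallels Zipkin's treatment of inventories with lead times \cite{Zipkin08}. Our closed form is the taut-string formula, and the situation in which it applies is known in deterministic storage control as a forecast horizon \cite{CFGZ19,Prat24}. Exponential gains from predictions are known in linear-quadratic control \cite{Yu20}. The difficulty here is that there is no discounting, no evident renewal structure, and a state of dimension $w+1$. The main new step is Proposition~\ref{pr:forget}: under any monotone policy, the battery forgets the initial state at a rate that depends only on the arrival distribution and $B$.

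Section~\ref{sec:def} defines the problem, and Section~\ref{sec:euler} introduces the Euler equation. The main theorem is stated in Section~\ref{sec:main}, and the approximation method behind it is described in Section~\ref{sec:approx}. Section~\ref{sec:maximin} treats Bernoulli arrivals and the maximin problem, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

Notation: $\mathbb{N}=\{1,2,\ldots\}$ and $x^+=\max\{x,0\}$. For $u\le v$, the clipping of $x$ to $[u,v]$ is $\langle x\rangle_{[u,v]}\eqdef\min\{\max\{x,u\},v\}$. The vectors $\mathbf{0}$ and $\mathbf{B}$ have $w+1$ entries, all equal to $0$ and to $B$, respectively. We write $0^k$ for a string of $k$ zeros.

\section{Problem Definitions}\label{sec:def}

We use the model of \cite{ZYC22}. The battery has capacity $B>0$ and initial level $B_1\in[0,B]$. In slot $\tau$ the transmitter spends energy $A_\tau\in[0,B_\tau]$ and earns the reward $\cR(A_\tau)$, after which
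\begin{equation}\label{eq:battery}
B_{\tau+1}=\min\{B_\tau-A_\tau+E_{\tau+1},B\}.
\end{equation}
An arrival larger than $B$ has the same effect as an arrival equal to $B$, so we take all arrivals to lie in $[0,B]$. Except in the worst-case statements of Section~\ref{sec:maximin}, they are i.i.d.\ copies of a random variable $E$ with distribution $Q$. We write
\[
\sigma^2\eqdef\operatorname{Var}(E),\qquad q\eqdef Q(\{B\}),
\]
and we assume $\sigma^2>0$. (For constant arrivals it is optimal to spend each arrival at once.)

Throughout the paper, $\cR$ is twice continuously differentiable on $[0,\infty)$, with $\cR(0)=0$, $\cR'>0$, and $\cR''<0$. We put $\ell\eqdef\min_{[0,B]}|\cR''|>0$. The Gaussian channel reward $\cR(a)=\frac12\log(1+\gamma a)$ of \cite{ZYC22} qualifies, with $\cR'(0)/\ell=(1+\gamma B)^2/\gamma$.

\begin{definition}
A policy $\pi$ with window size $w\in\mathbb{N}$ chooses each $A_\tau$ as a Borel function of $(B_1,E_2,\ldots,E_{\tau+w})$. Its throughput is
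\[
\Gamma^\pi(Q)\eqdef\liminf_{T\to\infty}\frac1T\expect\sum_{\tau=1}^T\cR(A_\tau).
\]
The maximum average throughput is $\Gamma^*_w=\Gamma^*_w(Q)\eqdef\sup_\pi\Gamma^\pi(Q)$, and a policy attaining it is optimal. The offline value $\Gamma^*_\infty$ is defined in the same way, with $A_\tau$ allowed to depend on all arrivals.
\end{definition}

The state at time $\tau$ is $S_\tau\eqdef(B_\tau,E_{\tau+1},\ldots,E_{\tau+w})\in S\eqdef[0,B]^{w+1}$. A generic state is written $s=(b,e_1,\ldots,e_w)$. If action $a$ is taken and the arrival $x$ enters the window, the next state is
\[
\cF(s,a,x)\eqdef(\min\{b-a+e_1,B\},e_2,\ldots,e_w,x).
\]
A stationary policy is a Borel map $\cA$ on $S$ with $0\le\cA(s)\le b$.

\section{Bellman Equation and Euler Equation}\label{sec:euler}

For a continuous function $\cV$ on $S$, define
\begin{equation}\label{eq:operator}
(\cL\cV)(s)\eqdef\max_{0\le a\le b}\bigl\{\cR(a)+\expect\cV(\cF(s,a,E))\bigr\}.
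\end{equation}
The Bellman equation of \cite[Th.~1]{ZYC22} is $g+\cH=\cL\cH$. We work mainly with an equation for the policy alone, the \emph{Euler equation}
\begin{equation}\label{eq:euler}
\cA(s)=\Bigl\langle(\cR')^{-1}\Bigl(\expect\cR'\bigl(\cA(\cF(s,\cA(s),E))\bigr)\Bigr)\Bigr\rangle_{[b+e_1-B,\;b]},\qquad s\in S.
\end{equation}
It equates the present marginal reward with the expected next one, unless this would overdraw the battery or make it overflow.

It is convenient to describe a state by its partial sums
\[
c_j=c_j(s)\eqdef b+e_1+\cdots+e_j,\qquad0\le j\le w.
\]
We write $\tilde s\succeq s$ if $c_j(\tilde s)\ge c_j(s)$ for all $j$.

\begin{definition}
Let $\cP:S\to[0,\cR'(0)]$ be Borel. An action $a$ is \emph{$\cP$-balanced at $s$} if $(c_1-B)^+\le a\le b$ and
\begin{subequations}\label{eq:bal}
\begin{align}
\cR'(a)&\le\expect\cP(\cF(s,a,E))&&\text{if }a<b,\label{eq:bal.a}\\
\cR'(a)&\ge\expect\cP(\cF(s,a,E))&&\text{if }a>c_1-B.\label{eq:bal.b}
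\end{align}
\end{subequations}
\end{definition}

Thus a stationary policy $\cA$ solves \eqref{eq:euler} if and only if $\cA(s)$ is $(\cR'\circ\cA)$-balanced at every $s$.

\begin{lem}\label{le:compare}
Let $a$ be $\cP$-balanced at $s$ and let $\tilde a$ be $\tilde\cP$-balanced at $\tilde s$. Suppose that $\tilde\cP(\tilde u)\le\cP(u)$ whenever $\tilde u\succeq u$. If $\epsilon\ge0$ and $c_j(\tilde s)\ge c_j(s)-\epsilon$ for all $j$, then $\tilde a\ge a-\epsilon$.
\end{lem}

\begin{definition}
A stationary policy $\cA$ is \emph{monotone} if it never causes overflow, that is, $\cA(s)\ge c_1-B$, and if for every $\epsilon\ge0$,
\begin{equation}\label{eq:monotone}
c_j(\tilde s)\ge c_j(s)-\epsilon\ \text{ for all }j\quad\Longrightarrow\quad\cA(\tilde s)\ge\cA(s)-\epsilon.
\end{equation}
\end{definition}

A monotone policy satisfies $|\cA(\tilde s)-\cA(s)|\le\max_j|c_j(\tilde s)-c_j(s)|$, so it is continuous. As a function of $b$, it is nondecreasing and $1$-Lipschitz.

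Call $\varphi$ a \emph{terminal reward} if it is concave and continuously differentiable on $[0,B]$ with $0\le\varphi'\le\cR'(0)$. Put $\cV_0^\varphi(s)\eqdef\varphi(b)$ and $\cV_N^\varphi\eqdef\cL\cV_{N-1}^\varphi$. By dynamic programming,
\begin{equation}\label{eq:finite}
\cV_N^\varphi(s)=\max_\pi\expect\Bigl[\sum_{\tau=1}^N\cR(A_\tau)+\varphi(B_{N+1})\Bigm|S_1=s\Bigr].
\end{equation}

\begin{prop}\label{pr:finite}
Let $\varphi$ be a terminal reward and $N\in\mathbb{N}$. Then $\cV_N^\varphi$ is continuous, concave, and nondecreasing in each coordinate. The maximum defining $\cV_N^\varphi(s)$ in \eqref{eq:operator} is attained at a unique action $\cA_N^\varphi(s)$, which is $\partial_b\cV_{N-1}^\varphi$-balanced at $s$. The policy $\cA_N^\varphi$ is monotone, and $\partial_b\cV_N^\varphi=\cR'\circ\cA_N^\varphi$.
\end{prop}

\section{Maximum Average Throughput for General Energy Arrivals}\label{sec:main}

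The main theorem uses three constructions.

First, let $\cV_N^+,\cA_N^+$ correspond to the terminal reward $\varphi=0$, and let $\cV_N^-,\cA_N^-$ correspond to $\varphi(b)=\cR'(0)b$. These choices give leftover energy its lowest and its highest possible marginal value.

Second, let $v_k(b)\eqdef\expect\cV_k^+(b,E_2,\ldots,E_{w+1})$ be the best expected reward over $k$ slots from battery level $b$, and define
\[
\lG_k\eqdef v_{k+1}(0)-v_k(0),\qquad\uG_k\eqdef v_{k+1}(B)-v_k(B),\qquad k\ge0.
\]

Third, for a state $s$ define the intervals and the nested clipping
\begin{equation}\label{eq:phi}
I_j(s)\eqdef\Bigl[\frac{c_j-B}{j},\frac{c_{j-1}}{j}\Bigr]\quad(1\le j\le w),\qquad
\Phi_s(x)\eqdef\Bigl\langle\cdots\bigl\langle\langle x\rangle_{I_w(s)}\bigr\rangle_{I_{w-1}(s)}\cdots\Bigr\rangle_{I_1(s)}.
\end{equation}
The average power over the first $j$ slots lies in $I_j(s)$ whenever overflow is avoided.

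The rates of convergence are expressed through
\begin{equation}\label{eq:eta}
\eta_k\eqdef\min\Bigl\{\frac43\Bigl(1-\frac{\sigma^2}{4B^2}\Bigr)^k,\ (1-q)^k\Bigr\},\qquad k\ge0,
\end{equation}
which depends on neither $w$ nor $\cR$.

\begin{theorem}\label{th:main}
Let $w\in\mathbb{N}$, and let $Q$ be any distribution on $[0,B]$ with $\sigma^2>0$.
\begin{enumerate}
\item Exactly one stationary policy $\cA^*$ solves \eqref{eq:euler}. It is monotone, and it is optimal for every initial battery level. The Bellman equation holds with $g=\Gamma_w^*$ and a continuous, concave, coordinatewise nondecreasing function $\cH$, and $\cA^*(s)$ is the unique maximizer in $(\cL\cH)(s)$.

\item For all $N\in\mathbb{N}$, we have $\cA_N^-\le\cA_{N+1}^-\le\cA^*\le\cA_{N+1}^+\le\cA_N^+$ on $S$. For all $k\ge0$,
\begin{equation}\label{eq:policy.gap}
\max_{s\in S}\bigl(\cA_{w+k}^+(s)-\cA_{w+k}^-(s)\bigr)\le\sqrt{2B\cR'(0)\eta_k/\ell}.
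\end{equation}

\item For all $k\ge0$, we have $\lG_k\le\lG_{k+1}\le\Gamma_w^*\le\uG_{k+1}\le\uG_k$ and
\begin{equation}\label{eq:value.gap}
\uG_k-\lG_k\le\cR(B)\eta_k.
\end{equation}
The stationary policy $\cA_{w+k+1}^+$ has throughput at least $\lG_k$.

\item For every state, $\Phi_s(0)\le\cA^*(s)\le\Phi_s(B)$. If $I_1(s)\cap\cdots\cap I_w(s)$ has at most one point, then
\begin{equation}\label{eq:closed}
\cA^*(s)=\Phi_s(0).
\end{equation}
A window of $w$ independent arrivals satisfies this condition for all $b\in[0,B]$ simultaneously with probability at least
\[
1-\frac95\Bigl(1-\frac{\sigma^2}{9B^2}\Bigr)^{\lfloor w/2\rfloor}.
\]
\end{enumerate}
\end{theorem}

For $k\le w$, the bounds $\lG_k$ and $\uG_k$ involve only arrivals that are visible from the start. They are therefore offline quantities, and this gives the following comparison.

\begin{cor}\label{co:offline}
Under the assumptions of Theorem~\ref{th:main},
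\[
0\le\Gamma_\infty^*-\Gamma_w^*\le\cR(B)\eta_w\le\tfrac43\cR(B)\,e^{-\sigma^2w/(4B^2)}.
\]
\end{cor}

The next result limits the room for improvement in \eqref{eq:value.gap}. For $p\in(0,1)$, let $Q_p$ be the Bernoulli distribution with mass $p$ at $B$ and mass $1-p$ at $0$.

\begin{prop}\label{pr:sharp}
If $Q=Q_p$ and $1\le k\le w$, then
\[
\uG_k-\lG_k\ge\frac{\ell B^2}{2k(k+1)}(1-p)^k.
\]
\end{prop}

\begin{remark}
For $Q_p$ we have $q=p$ and $\sigma^2/B^2=p(1-p)$. Hence the base $1-q$ in \eqref{eq:eta} cannot be lowered for $Q_p$ in a bound that is uniform in $w$. Letting $p\to0$ also shows that a bound $\uG_k-\lG_k\le Ce^{-\alpha\sigma^2k/B^2}$, valid for all $Q$, $w$, and $k$, requires $\alpha\le1$. Theorem~\ref{th:main} gives $\alpha=1/4$.
\end{remark}

\begin{remark}
If $Q$ has $m$ atoms, then $v_k(b)$ is the value of a convex program in at most $km^{k-1}$ variables, whatever the value of $w$. For a fixed $Q$ of finite support, \eqref{eq:value.gap} thus determines $\Gamma_w^*$ to accuracy $\epsilon$ through four programs whose size is polynomial in $1/\epsilon$, uniformly in $w$. The degree of the polynomial grows with $m$ and $B^2/\sigma^2$. If $Q$ has infinite support, the programs have a finite horizon but are not finite-dimensional.
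\end{remark}

\section{A Finite-Horizon Approximation Approach}\label{sec:approx}

Parts 1--3 of Theorem~\ref{th:main} all depend on showing that the terminal reward has little influence on early decisions. We first show that the initial state has little influence on the final battery level, and then pass from one statement to the other.

\subsection{Dependence on the Initial State}

\begin{prop}\label{pr:forget}
Let $N=w+k$ with $k\ge0$. Suppose that in each of the slots $1,\ldots,N$ a fixed monotone policy is applied, possibly a different one in each slot. Let $f$ be nondecreasing on $[0,B]$, and put $u(s)\eqdef\expect[f(B_{N+1})\mid S_1=s]$. Then, for all $s\in S$,
\[
u(\mathbf{0})\le u(s)\le u(\mathbf{B})\le u(\mathbf{0})+(f(B)-f(0))\,\eta_k.
\]
\end{prop}

\begin{remark}
A classical coupling \cite{Lindvall92} runs two copies of a one-dimensional process independently until they meet or cross, and together afterwards. With lookahead, a crossing of the battery levels is not enough, because the two windows still differ. We base the switch on the arrivals instead. We wait until the difference of the cumulative arrivals has fallen more than $B$ below its running maximum. Property \eqref{eq:monotone} then forces the battery levels into order, however long the window is.
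\end{remark}

\subsection{Dependence on the Terminal Reward}

\begin{prop}\label{pr:terminal}
Let $\varphi$ and $\varphi+f$ be terminal rewards, where $f$ is nondecreasing. Let $k\ge0$ and $\Delta\eqdef\cV_{w+k}^{\varphi+f}-\cV_{w+k}^\varphi$. Then, for all $s\in S$,
\[
\Delta(\mathbf{0})\le\Delta(s)\le\Delta(\mathbf{B})\le\Delta(\mathbf{0})+(f(B)-f(0))\,\eta_k.
\]
\end{prop}

We use this proposition twice, both times with $\varphi=0$. For $f(b)=\cR'(0)b$, the derivative $\partial_b\Delta$ measures the distance between $\cA_{w+k}^+$ and $\cA_{w+k}^-$, which gives \eqref{eq:policy.gap}. For $f=\cR$, the function $\Delta$ is the value of one additional slot, which gives \eqref{eq:value.gap}.

\section{Bernoulli Energy Arrivals and a Maximin Optimal Policy}\label{sec:maximin}

Fix $p\in(0,1)$, and let $\cA_p^*$ be the solution of \eqref{eq:euler} for $Q=Q_p$. For $y\ge0$, define
\begin{equation}\label{eq:J}
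\cJ(y)\eqdef\max_{x_i\ge0,\ \sum_ix_i\le y}\ \sum_{i=1}^\infty(1-p)^{i-1}\Bigl[\cR(x_i)+pw\cR\Bigl(\frac{y-x_1-\cdots-x_i}{w}\Bigr)\Bigr].
\end{equation}
The maximizer exists by compactness and is unique by strict concavity. Let $\omega(y)$ be its first entry. Neither $\cJ$ nor $\omega$ depends on $B$. For $y=B$, \eqref{eq:J} is the program solved in \cite[Sec.~V]{ZYC22}, up to an increasing affine change of the objective. The following known facts \cite[Sec.~IV]{ZYC22} are the Bernoulli instance of Theorem~\ref{th:main}.

\begin{prop}\label{pr:bernoulli}
If $e_1=\cdots=e_{d-1}=0$ and $e_d=B$ for some $d\le w$, then $\cA_p^*(s)=b/d$. Moreover, $\cA_p^*(b,0^w)=\omega(b)$, the function $\omega$ is nondecreasing, and
\begin{equation}\label{eq:omega}
\cR'(\omega(y))=p\cR'\Bigl(\frac{y-\omega(y)}{w}\Bigr)+(1-p)\cR'\bigl(\omega(y-\omega(y))\bigr),\qquad y\ge0.
\end{equation}
\end{prop}

\begin{remark}
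Along the sequence $\xi_i^*=\omega(B-\xi_1^*-\cdots-\xi_{i-1}^*)$, equation \eqref{eq:omega} is the recursion of \cite[Th.~3]{ZYC22}. The approximations in that theorem are tailored to $Q_p$ and differ from ours. For $Q_p$, we do not claim that \eqref{eq:value.gap} improves on the throughput estimate \cite[Prop.~2]{ZYC22}. The a priori policy estimate \eqref{eq:policy.gap} has no counterpart there.
\end{remark}

Bernoulli arrivals never produce a window with an entry strictly between $0$ and $B$. The Euler equation nevertheless prescribes an action for such windows, and this is the extension needed for the worst-case problem. Let $\mathcal{Q}_p$ be the set of distributions on $[0,B]$ with mean $pB$. Let $\cU(y;e_1,\ldots,e_{w-1})$ be the maximum offline reward over $w$ slots, with initial level $y$ and arrivals $e_1,\ldots,e_{w-1}$.

\begin{theorem}\label{th:maximin}
Let $w\in\mathbb{N}$ and $p\in(0,1)$.
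\begin{enumerate}
\item Suppose that the arrivals form a $[0,B]$-valued process, not necessarily independent or stationary, with $\expect[E_{\tau+1}\mid E_2,\ldots,E_\tau]\ge pB$ almost surely for all $\tau$. Then the throughput of $\cA_p^*$ is at least $\Gamma_w^*(Q_p)$. In particular,
\begin{equation}\label{eq:saddle}
\sup_\pi\inf_{Q\in\mathcal{Q}_p}\Gamma^\pi(Q)=\inf_{Q\in\mathcal{Q}_p}\sup_\pi\Gamma^\pi(Q)=\Gamma_w^*(Q_p),
\end{equation}
and $(\cA_p^*,Q_p)$ is a saddle point.

\item For every $s\in S$, $\cA_p^*(s)$ is the first entry of the unique maximizer $(a_i)_{i=1}^w$ of the concave function
\begin{equation}\label{eq:program}
\sum_{i=1}^w(1-p)^{i-1}\bigl[\cR(a_i)+p\,\cU(b_{i+1};e_{i+1},\ldots,e_w,0^{i-1})\bigr]+(1-p)^w\cJ(b_{w+1}),
\end{equation}
where $b_1=b$, $0\le a_i\le b_i$, and $b_{i+1}=\min\{b_i-a_i+e_i,B\}$.

\item For $w=1$, we have $\cA_p^*(b,e)=\langle\omega(b+e)\rangle_{[b+e-B,\;b]}$.
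\end{enumerate}
\end{theorem}

\begin{remark}
For $w=1$, the heuristic of \cite[Sec.~VI]{ZYC22} spends $\min\{\omega(b+e),b\}$ when $e<B/2$ and follows an offline rule otherwise. By part 3, it becomes maximin optimal if the switch at $B/2$ is removed and the action is raised when necessary to prevent overflow.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The characterization of optimal lookahead control by a uniquely solvable equation and two-sided approximations does not need the renewal structure of Bernoulli arrivals. Positive variance is enough, and it yields rates that are uniform in the window size. The Bernoulli distribution keeps a special role as the least favorable distribution with a given mean, for every window size.

When a whole interval of constant powers can be sustained through the window, we determine the optimal action as a geometrically convergent limit and not in closed form. We have also not determined the exact decay rate of $\Gamma_\infty^*-\Gamma_w^*$ for a given distribution.

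\appendices

\section{Proofs of Results in Section~\ref{sec:euler}}

\begin{IEEEproof}[Proof of Lemma~\ref{le:compare}]
Suppose that $\tilde a<a-\epsilon$. Then
\begin{equation}\label{eq:strict}
c_j(\tilde s)-\tilde a>c_j(s)-a,\qquad0\le j\le w.
\end{equation}
The case $j=0$ gives $\tilde b-\tilde a>0$, so \eqref{eq:bal.a} applies to $\tilde a$. The case $j=1$ gives $c_1(s)-a<B$, so \eqref{eq:bal.b} applies to $a$. Since $a$ causes no overflow, the partial sums of $\cF(s,a,x)$ are
\[
c_1(s)-a,\ \ldots,\ c_w(s)-a,\ c_w(s)-a+x,
\]
and likewise for $\tilde s$ and $\tilde a$. Hence \eqref{eq:strict} gives $\cF(\tilde s,\tilde a,x)\succeq\cF(s,a,x)$ for all $x$. It follows that
\[
\cR'(\tilde a)\le\expect\tilde\cP(\cF(\tilde s,\tilde a,E))\le\expect\cP(\cF(s,a,E))\le\cR'(a).
\]
Thus $\tilde a\ge a$, a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:finite}]
We omit the superscript $\varphi$ and use induction on $N$. Assume that $\cV_{N-1}$ is continuous, concave, and coordinatewise nondecreasing. Assume also that $\cP\eqdef\partial_b\cV_{N-1}$ is continuous, takes values in $[0,\cR'(0)]$, and is nonincreasing with respect to $\succeq$. All of this holds for $N=1$.

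The maximand in \eqref{eq:operator} is continuous and jointly concave in $(s,a)$, and it is nondecreasing in each coordinate of $s$. The constraint $0\le a\le b$ is convex and relaxes as $b$ grows. Hence $\cV_N$ is continuous, concave, and coordinatewise nondecreasing.

Fix the window and put $\cW(y)\eqdef\expect\cV_{N-1}(y,e_2,\ldots,e_w,E)$. The maximand $\cR(a)+\cW(\min\{c_1-a,B\})$ is strictly concave in $a$, and it is strictly increasing for $a\le c_1-B$. The maximizer $a=\cA_N(s)$ is therefore unique and lies in $[(c_1-B)^+,b]$. On this interval the derivative of the maximand is $\cR'(a)-\expect\cP(\cF(s,a,E))$. The first-order conditions give \eqref{eq:bal.a}, and they give \eqref{eq:bal.b} when $a>0$. When $a=0$, \eqref{eq:bal.b} follows from $\cP\le\cR'(0)$. So $a$ is $\cP$-balanced, and Lemma~\ref{le:compare} with $\tilde\cP=\cP$ shows that $\cA_N$ is monotone.

Let $\tilde s$ be obtained from $s$ by raising $b$ to $b+h\le B$. Put $\tilde a=\cA_N(\tilde s)$, $y=c_1-a$, and $\tilde y=c_1+h-\tilde a$. Monotonicity gives $a\le\tilde a\le a+h$, so $y\le\tilde y\le B$. If $\tilde y>y$, then $y<B$, and \eqref{eq:bal.b} gives $\cW'(y)\le\cR'(a)$. Using the feasibility of $a+h$ at $\tilde s$, and then concavity, we get
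\[
\cR(a+h)-\cR(a)\le\cV_N(\tilde s)-\cV_N(s)\le\cR'(a)(\tilde a-a)+\cW'(y)(\tilde y-y)\le\cR'(a)h.
\]
The right derivative of $\cV_N$ in $b$ is thus $\cR'\circ\cA_N$. This function is continuous, so it is the derivative. It takes values in $[0,\cR'(0)]$ and is nonincreasing with respect to $\succeq$, which completes the induction.
\end{IEEEproof}

\section{Proofs of Results in Section~\ref{sec:approx}}

\begin{lem}\label{le:walk}
Let $Z_1,Z_2,\ldots$ be independent, each distributed as the difference of two independent copies of $E$. Let $Y_0=0$ and $Y_i=(Y_{i-1}+Z_i)^+$, so that $Y_i=\max_{0\le j\le i}(Z_{j+1}+\cdots+Z_i)$. Then, for $h>0$ and $k\ge0$,
\[
\Pr\{Y_i\le h\text{ for all }i\le k\}\le\frac{(h+B)^2}{(h+B)^2-h^2}\Bigl(1-\frac{\sigma^2}{(h+B)^2}\Bigr)^k.
\]
\end{lem}

\begin{IEEEproof}
For $y,z\ge0$ we have $(y+z)^2+((y-z)^+)^2\ge2y^2+z^2$, as one checks separately for $z\le y$ and $z>y$. Since $Z_1$ is symmetric with $\expect Z_1^2=2\sigma^2$, this gives
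\[
\expect((y+Z_1)^+)^2\ge y^2+\sigma^2.
\]
Let $\Omega_k$ be the event in the statement, and put $\psi(y)=(h+B)^2-y^2$. On $\Omega_{k-1}$ we have $Y_k\le h+B$, so $\psi(Y_k)\ge0$. Therefore
\begin{align*}
\expect[\psi(Y_k)1_{\Omega_k}]&\le\expect[\psi(Y_k)1_{\Omega_{k-1}}]\le\expect[(\psi(Y_{k-1})-\sigma^2)1_{\Omega_{k-1}}]\\
&\le\Bigl(1-\frac{\sigma^2}{(h+B)^2}\Bigr)\expect[\psi(Y_{k-1})1_{\Omega_{k-1}}].
\end{align*}
Iterate this inequality, and use $\psi(Y_k)\ge\psi(h)$ on $\Omega_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:forget}]
Consider two runs of the same policies, the second marked by tildes. The arrivals at times $2,\ldots,w+1$ are the entries of the initial windows. Put $D_\tau\eqdef\sum_{t=2}^\tau(\tilde E_t-E_t)$, with $D_1=0$.

\emph{Step 1: a pathwise comparison.} Suppose that $1\le m\le n\le N+1$ satisfy
\begin{equation}\label{eq:path}
D_\tau\ge D_n\ \ (\tau\ge m),\qquad D_\tau=D_n\ \ (\tau\ge n),\qquad D_m-D_n\ge\tilde B_m-B_m.
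\end{equation}
We claim that $\tilde B_{N+1}\le B_{N+1}$. Put $\epsilon_\tau\eqdef B_\tau-\tilde B_\tau+D_\tau-D_n$, so that $\epsilon_m\ge0$. Let $m\le\tau\le N$ and suppose that $\epsilon_\tau\ge0$. For $0\le j\le w$,
\[
c_j(\tilde S_\tau)-c_j(S_\tau)=\tilde B_\tau-B_\tau+D_{\tau+j}-D_\tau=-\epsilon_\tau+D_{\tau+j}-D_n\ge-\epsilon_\tau.
\]
By \eqref{eq:monotone}, $\tilde A_\tau\ge A_\tau-\epsilon_\tau$. Neither run overflows, so \eqref{eq:battery} gives
\[
\epsilon_{\tau+1}=\epsilon_\tau+\tilde A_\tau-A_\tau\ge0.
\]
By induction, $B_{N+1}-\tilde B_{N+1}=\epsilon_{N+1}\ge0$.

\emph{Step 2: monotonicity of $u$.} Let $\tilde S_1\le S_1$ coordinatewise, and let $\tilde E_t=E_t$ for $t\ge w+2$. Then $D_\tau$ is nonincreasing, and \eqref{eq:path} holds with $m=1$ and $n=w+1$. Hence $u$ is coordinatewise nondecreasing. This proves the first two inequalities.

\emph{Step 3: the variance bound.} Let $S_1=\mathbf{0}$ and $\tilde S_1=\mathbf{B}$. Take two independent i.i.d.\ sequences $(E_t)_{t\ge w+2}$ and $(E_t')_{t\ge w+2}$ with distribution $Q$. Form $Y_i$ as in Lemma~\ref{le:walk} from $Z_i=E_{w+1+i}-E'_{w+1+i}$, and let
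\[
\nu\eqdef\inf\{i:Y_i>B\},\qquad n\eqdef w+1+\nu.
\]
Set $\tilde E_t=E_t'$ for $w+2\le t\le n$ and $\tilde E_t=E_t$ for $t>n$. The event $\{t\le n\}$ is determined by the two sequences before time $t$. Hence $(\tilde E_t)_{t\ge w+2}$ is i.i.d.\ with distribution $Q$, and both runs have the correct law.

Suppose that $\nu\le k$, so that $n\le N+1$. For $w+1\le\tau\le n$,
\[
Y_{\tau-w-1}=\max_{w+1\le t\le\tau}D_t-D_\tau.
\]
Let $m$ maximize $D_t$ over $w+1\le t\le n$. Then $D_m-D_n>B$, while $D_m-D_\tau\le B$ for $m\le\tau<n$. Thus \eqref{eq:path} holds, and $\tilde B_{N+1}\le B_{N+1}$. Consequently,
\[
u(\mathbf{B})-u(\mathbf{0})\le(f(B)-f(0))\Pr\{\nu>k\}.
\]
Lemma~\ref{le:walk} with $h=B$ bounds this probability by $\frac43(1-\sigma^2/(4B^2))^k$.

\emph{Step 4: the bound from full recharges.} Keep the initial states of Step 3, but let $\tilde E_t=E_t$ for all $t\ge w+2$. If $E_t=B$ for some $t$ with $w+2\le t\le N+1$, then $\tilde S_t=S_t$, and so $\tilde B_{N+1}=B_{N+1}$. The probability that there is no such $t$ is $(1-q)^k$. Together with Step 3, this proves the last inequality.
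\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:terminal}]
Let $N=w+k$. For $\theta\in[0,1]$, the function $\varphi+\theta f$ is a convex combination of terminal rewards, so it is a terminal reward. By Proposition~\ref{pr:finite}, the corresponding problem \eqref{eq:finite} is solved, for all initial states, by applying the monotone policy $\cA_{N+1-\tau}^{\varphi+\theta f}$ in slot $\tau$. Let $u_\theta(s)$ be the expectation of $f(B_{N+1})$ under these policies. Using the same policies for another parameter $\theta'$ gives
\[
\cV_N^{\varphi+\theta'f}(s)\ge\cV_N^{\varphi+\theta f}(s)+(\theta'-\theta)u_\theta(s).
\]
So $u_\theta(s)$ is a subgradient of the convex Lipschitz function $\theta\mapsto\cV_N^{\varphi+\theta f}(s)$, and
\[
\Delta(s)=\int_0^1u_\theta(s)\,d\theta.
\]
Apply Proposition~\ref{pr:forget} to each $u_\theta$ and integrate.
\end{IEEEproof}

\section{Proofs of Results in Section~\ref{sec:main}}

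\begin{IEEEproof}[Proof of Theorem~\ref{th:main}, parts 1--3]
\emph{Step 1: ordering the policies.} Suppose that $\tilde\cP\le\cP$ pointwise, and that at least one of these two functions is nonincreasing with respect to $\succeq$. Then the hypothesis of Lemma~\ref{le:compare} holds. At any state, a $\tilde\cP$-balanced action is therefore at least as large as a $\cP$-balanced action.

Put $\cP_N^\pm\eqdef\partial_b\cV_N^\pm$. These functions are nonincreasing with respect to $\succeq$. We have $\cP_0^+=0$, $\cP_0^-=\cR'(0)$, and $\cP_N^\pm=\cR'\circ\cA_N^\pm$ for $N\ge1$. If $\cP_{N-1}^+\le\cP_N^+$, the preceding observation gives $\cA_N^+\ge\cA_{N+1}^+$, and hence $\cP_N^+\le\cP_{N+1}^+$. Since $\cP_0^+\le\cP_1^+$, the sequence $\cA_N^+$ is nonincreasing. In the same way, $\cA_N^-$ is nondecreasing and $\cA_N^-\le\cA_N^+$.

If a stationary policy $\cA$ solves \eqref{eq:euler}, then $\cP_0^+\le\cR'\circ\cA\le\cP_0^-$. The same induction gives
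\begin{equation}\label{eq:sandwich}
\cA_N^-\le\cA\le\cA_N^+,\qquad N\in\mathbb{N}.
\end{equation}

\emph{Step 2: the policy gap.} Let $N=w+k$, fix a window $\mathbf{e}$, and put $d(b)\eqdef\cA_N^+(b,\mathbf{e})-\cA_N^-(b,\mathbf{e})\ge0$. Apply Proposition~\ref{pr:terminal} with $\varphi=0$ and $f(b)=\cR'(0)b$, so that $\Delta=\cV_N^--\cV_N^+$. This gives
\[
\ell\int_0^Bd(b)\,db\le\int_0^B(\cP_N^--\cP_N^+)(b,\mathbf{e})\,db=\Delta(B,\mathbf{e})-\Delta(0,\mathbf{e})\le B\cR'(0)\eta_k.
\]
The function $d$ is $1$-Lipschitz, being a difference of two nondecreasing $1$-Lipschitz functions. Also $d(b)\le b$. For any $b$, the integral of $d$ over $[b-d(b),b]$ is therefore at least $d(b)^2/2$. This proves \eqref{eq:policy.gap}.

\emph{Step 3: the Euler equation.} Since $\eta_k\to0$, both sequences $\cA_N^\pm$ converge uniformly to one policy $\cA^*$, which is monotone. The action $\cA_N^+(s)$ is $\cP_{N-1}^+$-balanced, and $\cP_{N-1}^+$ converges uniformly to the continuous function $\cR'\circ\cA^*$. If $\cA^*(s)<b$, then $\cA_N^+(s)<b$ for large $N$, and \eqref{eq:bal.a} passes to the limit. The same holds for \eqref{eq:bal.b}. So $\cA^*$ solves \eqref{eq:euler}, and by \eqref{eq:sandwich} it is the only solution. This completes part 2.

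\emph{Step 4: the throughput gap.} Let $N=w+k$ and $\cG_N\eqdef\cV_{N+1}^+-\cV_N^+$. Since $\cV_1^+(s)=\cR(b)$, we have $\cV_{N+1}^+=\cV_N^{\cR}$. Proposition~\ref{pr:terminal} with $\varphi=0$ and $f=\cR$ gives
\begin{equation}\label{eq:G}
\cG_N(\mathbf{0})\le\cG_N(s)\le\cG_N(\mathbf{B})\le\cG_N(\mathbf{0})+\cR(B)\eta_k.
\end{equation}
From the state $\mathbf{0}$, the battery is empty at times $1,\ldots,w+1$. From the state $\mathbf{B}$, it is full at these times whatever the actions are. In both cases the window at time $w+1$ consists of $w$ fresh arrivals. Hence, for all $k\ge0$,
\[
\cV_{w+k}^+(\mathbf{0})=v_k(0),\qquad\cV_{w+k}^+(\mathbf{B})=w\cR(B)+v_k(B).
\]
It follows that $\min\cG_N=\lG_k$ and $\max\cG_N=\uG_k$, and \eqref{eq:G} proves \eqref{eq:value.gap}.

The operator $\cL$ preserves order and commutes with the addition of constants. Applying it to $\cV_N^++\lG_k\le\cV_{N+1}^+\le\cV_N^++\uG_k$ gives $\lG_k\le\cG_{N+1}\le\uG_k$. The intervals $[\lG_k,\uG_k]$ are thus nested, and they shrink to a point $g$.

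\emph{Step 5: optimality.} Put $\cH_N\eqdef\cV_N^+-\cV_N^+(\mathbf{0})$. By \eqref{eq:G}, $|\cH_{N+1}-\cH_N|\le\cR(B)\eta_{N-w}$ for $N\ge w$, and these bounds are summable. So $\cH_N$ converges uniformly to a continuous, concave, coordinatewise nondecreasing function $\cH$. We have
\begin{equation}\label{eq:HN}
\cG_N(s)+\cH_N(s)=(\cL\cH_N)(s)=\cR(\cA_{N+1}^+(s))+\expect\cH_N(\cF(s,\cA_{N+1}^+(s),E)).
\end{equation}
Letting $N\to\infty$ shows that $g+\cH=\cL\cH$ and that $\cA^*(s)$ attains the maximum. The maximizer is unique by strict concavity in $a$.

The arrival $E_{\tau+w+1}$ is independent of everything known in slot $\tau$. Under any policy, therefore,
\[
\expect\cR(A_\tau)\le g+\expect\cH(S_\tau)-\expect\cH(S_{\tau+1}),
\]
with equality under $\cA^*$. Since $\cH$ is bounded, averaging over $\tau$ shows that $g=\Gamma_w^*$ and that $\cA^*$ is optimal for every initial level. The same telescoping, applied to \eqref{eq:HN} with $N=w+k$ and $\cG_N\ge\lG_k$, shows that $\cA_{w+k+1}^+$ has throughput at least $\lG_k$.
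\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}, part 4]
Fix $s$, and write $a=\cA^*(s)$, $c_j=c_j(s)$, and $I_j=I_j(s)$. Consider a trajectory $s_1=s$, $a_j=\cA^*(s_j)$, $s_{j+1}=\cF(s_j,a_j,x_j)$, and put $C_j=a_1+\cdots+a_j$. For $j\le w$, the state $s_j$ has battery level $c_{j-1}-C_{j-1}$ and first window entry $e_j$, whatever the $x_i$ are. Hence
\[
c_j-B\le C_j\le c_{j-1}.
\]

If $C_j>c_j-B$, then \eqref{eq:bal.b} applies at $s_j$, so we can choose $x_j\in[0,B]$ with $a_{j+1}\ge a_j$. Make such choices until reaching the first index $k$ for which $C_k=c_k-B$ or $k=w$. For $j\le k$ we then have $ja\le C_j\le c_{j-1}$, so clipping to $I_j$ maps $[a,\infty)$ into itself. If $C_k=c_k-B$, then $a\le(c_k-B)/k$, and clipping to $I_k$ maps every number into $[a,\infty)$. Otherwise $k=w$, and the argument $B$ already lies in $[a,\infty)$. In both cases $\Phi_s(B)\ge a$.

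For the lower bound, use \eqref{eq:bal.a} to choose $a_{j+1}\le a_j$ until the first index $k$ for which $C_k=c_{k-1}$ or $k=w$. Then $ja\ge C_j\ge c_j-B$ for $j\le k$, so clipping to $I_j$ maps $(-\infty,a]$ into itself. Either $a\ge c_{k-1}/k$, or $k=w$ and the argument $0$ lies in $(-\infty,a]$. Hence $\Phi_s(0)\le a$.

The composition of the clippings to two intervals is the clipping to their intersection if they meet, and it is constant otherwise. So $\Phi_s$ is constant when $\bigcap_jI_j$ has at most one point. This proves \eqref{eq:closed}.

Finally, let the entries of the window be independent with distribution $Q$. Suppose that $\bigcap_jI_j$ contains a point $x$ for some $b\in[0,B]$. Then $X_j\eqdef c_j-jx$ lies in $[0,B]$ for $0\le j\le w$. Put $m=\lfloor w/2\rfloor$ and $Z_i=e_i-e_{i+m}$ for $1\le i\le m$. For $0\le j\le i\le m$,
\[
Z_{j+1}+\cdots+Z_i=(X_i-X_j)-(X_{i+m}-X_{j+m})\le2B.
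\]
By Lemma~\ref{le:walk} with $h=2B$, these inequalities hold with probability at most $\frac95(1-\sigma^2/(9B^2))^m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:offline}]
Let $v_k^\infty(b)$ be the expected maximum offline reward over $k$ slots. Only $E_2,\ldots,E_k$ affect these slots, so $v_k=v_k^\infty$ whenever the window size is at least $k-1$. Part 3 of Theorem~\ref{th:main}, applied with arbitrarily large windows, shows that $v_{k+1}^\infty(B)-v_k^\infty(B)$ is nonincreasing in $k$. Applying part 3 once more with window size $w$, we obtain
\[
\Gamma_\infty^*\le\lim_{T\to\infty}\frac{v_T^\infty(B)}{T}\le v_{w+1}^\infty(B)-v_w^\infty(B)=\uG_w\le\Gamma_w^*+\cR(B)\eta_w.
\]
The remaining inequalities follow from the definitions.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:sharp}]
Let $L$ be the least $i\ge1$ with $E_{1+i}=B$. For $1\le n\le w+1$, $v_n$ is an offline value. The initial energy affects only the first $M=\min\{L,n\}$ slots, over which it is best spread evenly. So $v_n(B)-v_n(0)=\expect[M\cR(B/M)]$. Taking $n=k+1$ and $n=k$ and subtracting gives
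\[
\uG_k-\lG_k=(1-p)^k\Bigl[(k+1)\cR\Bigl(\frac{B}{k+1}\Bigr)-k\cR\Bigl(\frac Bk\Bigr)\Bigr].
\]
By Taylor's theorem, the derivative of $\cR(x)/x$ is at most $-\ell/2$ on $(0,B]$. The bracket is therefore at least $\frac{\ell B}{2}\bigl(\frac Bk-\frac B{k+1}\bigr)$.
\end{IEEEproof}

\section{Proofs of Results in Section~\ref{sec:maximin}}

Let $g$ and $\cH$ be given by Theorem~\ref{th:main} for $Q=Q_p$. If $e_w=B$, then the state after $w$ slots consists of a full battery and a fresh window, whatever the actions are. The identity $wg+\cH=\cL^w\cH$ therefore gives
\[
\cH(y,e_1,\ldots,e_{w-1},B)=\cU(y;e_1,\ldots,e_{w-1})+\kappa
\]
for a constant $\kappa$. With $b'=\min\{b-a+e_1,B\}$, the Bellman equation becomes
\begin{equation}\label{eq:bern.bellman}
\cH(s)=p\kappa-g+\max_{0\le a\le b}\bigl\{\cR(a)+p\,\cU(b';e_2,\ldots,e_w)+(1-p)\cH(b',e_2,\ldots,e_w,0)\bigr\},
\end{equation}
and its unique maximizer is $\cA_p^*(s)$.

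\begin{IEEEproof}[Proof of Proposition~\ref{pr:bernoulli}]
In the first case, $I_d(s)=\{b/d\}$ and $b/d\in I_j(s)$ for $j<d$. So \eqref{eq:closed} gives $\cA_p^*(s)=b/d$.

We have $\cU(y;0^{w-1})=w\cR(y/w)$. On the zero window, \eqref{eq:bern.bellman} is thus the dynamic programming equation of \eqref{eq:J}, with discount factor $1-p$ and an added constant. Since $\cH$ is bounded, iterating it gives
\begin{equation}\label{eq:HJ}
\cH(y,0^w)=\kappa-g/p+\cJ(y),\qquad\cA_p^*(y,0^w)=\omega(y),\qquad0\le y\le B.
\end{equation}
This holds for every capacity $B$, and $\omega$ does not depend on $B$. Hence $\omega$ is nondecreasing on $[0,\infty)$, and in proving \eqref{eq:omega} we may take $B>y$.

The case $y=0$ is trivial, so let $y>0$. The right side of \eqref{eq:omega} is the expected next marginal reward from the state $(y,0^w)$. Condition \eqref{eq:bal.b} applies because $\omega(y)>y-B$. It rules out $\omega(y)=y$, which would give $\cR'(y)\ge\cR'(0)$. So \eqref{eq:bal.a} applies as well, and equality follows.
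\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:maximin}]
1) We apply the chord inequality, used for online policies in \cite{SO16,YC20}, to the last entry of the window. Run $\cA_p^*$ under the given arrival process, and put $f_\tau(x)\eqdef\cH(\cF(S_\tau,A_\tau,x))$. This function is determined by $E_2,\ldots,E_{\tau+w}$. By Theorem~\ref{th:main}, it is concave and nondecreasing on $[0,B]$. Hence
\[
f_\tau(x)\ge f_\tau(0)+\frac xB\bigl(f_\tau(B)-f_\tau(0)\bigr),\qquad f_\tau(B)\ge f_\tau(0).
\]
The hypothesis on the conditional mean now gives
\[
\expect[\cH(S_{\tau+1})\mid E_2,\ldots,E_{\tau+w}]\ge(1-p)f_\tau(0)+pf_\tau(B)=g+\cH(S_\tau)-\cR(A_\tau).
\]
The equality is the Bellman equation for $Q_p$, which holds at every point of $S$. Taking expectations and averaging over $\tau$ shows that the throughput is at least $g=\Gamma_w^*(Q_p)$. This applies to every $Q\in\mathcal{Q}_p$, while no policy exceeds $g$ under $Q_p$. So $(\cA_p^*,Q_p)$ is a saddle point, and \eqref{eq:saddle} follows.

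2) Apply \eqref{eq:bern.bellman} $w$ times in succession, after which the window is zero, and then use \eqref{eq:HJ}. This expresses $\cH(s)$ as a constant plus the maximum of \eqref{eq:program}. The first entry of any maximizer attains the maximum in \eqref{eq:bern.bellman}, so it equals $\cA_p^*(s)$. Each $b_i$ is a concave function of the actions, and $\cU$ and $\cJ$ are concave and nondecreasing in the battery level. The feasible set is therefore convex and the objective is strictly concave, so the maximizer is unique.

3) Let $w=1$ and $c=b+e$. The function
\[
\Psi(a)\eqdef\cR'(a)-p\cR'(c-a)-(1-p)\cR'(\omega(c-a))
\]
is strictly decreasing on $[0,c]$, and it vanishes at $\omega(c)$ by \eqref{eq:omega}. Let $a=\cA_p^*(b,e)$. By Proposition~\ref{pr:bernoulli}, conditions \eqref{eq:bal} state that $\Psi(a)\le0$ if $a<b$ and that $\Psi(a)\ge0$ if $a>c-B$. Hence $a=\langle\omega(c)\rangle_{[c-B,\,b]}$.
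\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{YC25}
S.~Yang and J.~Chen, ``Power control for battery-limited energy harvesting communications,'' \emph{Found. Trends Commun. Inf. Theory}, 2025, doi: 10.1561/0100000133.

\bibitem{YU12}
J.~Yang and S.~Ulukus, ``Optimal packet scheduling in an energy harvesting communication system,'' \emph{IEEE Trans. Commun.}, vol.~60, no.~1, 2012.

\bibitem{TY12}
K.~Tutuncuoglu and A.~Yener, ``Optimum transmission policies for battery limited energy harvesting nodes,'' \emph{IEEE Trans. Wireless Commun.}, vol.~11, no.~3, 2012.

\bibitem{SO16}
D.~Shaviv and A.~\"Ozg\"ur, ``Universally near optimal online power control for energy harvesting nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~34, no.~12, 2016.

\bibitem{WZJC21}
Y.~Wang, A.~Zibaeenejad, Y.~Jing, and J.~Chen, ``On the optimality of the greedy policy for battery limited energy harvesting communications,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~10, 2021.

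\bibitem{YC20}
S.~Yang and J.~Chen, ``A maximin optimal online power control policy for energy harvesting communications,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~10, 2020.

\bibitem{ZYC22}
A.~Zibaeenejad, S.~Yang, and J.~Chen, ``On optimal power control for energy harvesting communications with lookahead,'' \emph{IEEE Trans. Wireless Commun.}, vol.~21, no.~6, 2022; arXiv:2103.13797.

\bibitem{Wu26}
H.~Wu, S.~Yang, H.~Gao, D.~Wang, J.~Chen, and G.~Yu, ``Clipped affine policy: Low-complexity near-optimal online power control for energy harvesting communications over fading channels,'' arXiv:2601.07622, 2026.

\bibitem{Coleman90}
W.~J. Coleman, ``Solving the stochastic growth model by policy-function iteration,'' \emph{J. Bus. Econ. Statist.}, vol.~8, no.~1, 1990.

\bibitem{DL92}
A.~Deaton and G.~Laroque, ``On the behaviour of commodity prices,'' \emph{Rev. Econ. Stud.}, vol.~59, no.~1, 1992.

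\bibitem{MST20}
Q.~Ma, J.~Stachurski, and A.~A. Toda, ``The income fluctuation problem and the evolution of wealth,'' \emph{J. Econ. Theory}, vol.~187, 2020; arXiv:1905.13045.

\bibitem{Odoni69}
A.~R. Odoni, ``On finding the maximal gain for Markov decision processes,'' \emph{Oper. Res.}, vol.~17, no.~5, 1969.

\bibitem{Zipkin08}
P.~Zipkin, ``On the structure of lost-sales inventory models,'' \emph{Oper. Res.}, vol.~56, no.~4, 2008.

\bibitem{CFGZ19}
J.~Cruise, L.~Flatley, R.~Gibbens, and S.~Zachary, ``Control of energy storage with market impact: Lagrangian approach and horizons,'' \emph{Oper. Res.}, vol.~67, no.~1, 2019.

\bibitem{Prat24}
E.~Prat, R.~M. Lusby, J.~M. Morales, S.~Pineda, and P.~Pinson, ``How long is long enough? Finite-horizon approximation of energy storage scheduling problems,'' arXiv:2411.17463, 2024.

\bibitem{Yu20}
C.~Yu, G.~Shi, S.-J. Chung, Y.~Yue, and A.~Wierman, ``The power of predictions in online control,'' arXiv:2006.07569, 2020.

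\bibitem{Lindvall92}
T.~Lindvall, \emph{Lectures on the Coupling Method}. New York: Wiley, 1992.

\end{thebibliography}

\end{document}
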